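# Minimax limits for modified treatment policies that briefly delay an absorbing treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

Postponing the start of treatment is a leading example of a modified treatment policy that depends on past natural treatment values. Efficient root-$n$ estimators are available when the number of visits is fixed. We ask how precisely the effect per unit of delay can be estimated when the delay is a small fraction $\delta$ of follow-up. We assume a binary outcome, an absorbing treatment with initiation rate bounded above and below, and a bounded effect of waiting per unit of time. For every known treatment and covariate process of this kind, we reduce the minimax problem to a stochastic tracking problem. If the treatment hazard has bounded drift and nonvanishing diffusive fluctuations, the minimax rate is $\min\{(n\delta)^{-1/2},n^{-1/4}\}$. If it instead jumps at a bounded rate, the minimax rate is $\min\{(n\delta)^{-1/2},n^{-1/3}\}$. For short delays the efficient estimator can therefore be improved by an unbounded factor, but root-$n$ precision is impossible. For diffusive hazards with continuous volatility and $\delta=o(n^{-1/2})$, we find the exact asymptotic length of the shortest fixed-length, equal-tailed confidence interval. Its constant involves a zero of the derivative of the Airy function. The rates remain attainable with estimated nuisance functions under $L_4$ rate conditions.

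## 1 Introduction

Modified treatment policies assign treatment as a function of the treatment a patient would naturally receive (Richardson and Robins, 2013; Young et al., 2014; Díaz et al., 2023). Díaz, Williams, Morzywołek and Rudolph (2026), henceforth DWMR, construct efficient estimators for policies that also use earlier natural values. A main example starts an absorbing treatment $k$ visits after its first natural indication. Their theory holds the number of visits $\tau$ fixed, and they leave continuous time open.

Delay effects are often reported per hour or per day. With frequent monitoring, such a delay is a small fraction $\delta=k/\tau$ of follow-up. The efficient estimator of the effect per unit of time then has standard error of order $(n\delta)^{-1/2}$, although its inverse probability weights are bounded. We determine how much of this loss can be avoided.

We consider a binary outcome and an initiation hazard of order $1/\tau$ per visit. We add one restriction to the model of DWMR: waiting one more visit changes the conditional mean outcome by at most $M/\tau$. This keeps the estimand bounded. The answer then depends on how the hazard responds to new covariate information. For hazards with bounded drift and nonvanishing fluctuations, and for large $n$ and $1/\delta$, the errors have the following orders.

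| Hazard | Efficient estimator, true nuisance functions | Minimax error |
|---|---|---|
| Diffusive | $(n\delta)^{-1/2}$ | $\min\{(n\delta)^{-1/2},\,n^{-1/4}\}$ |
| Jumps at a bounded rate | $(n\delta)^{-1/2}$ | $\min\{(n\delta)^{-1/2},\,n^{-1/3}\}$ |

The lower bounds hold for all estimators, even when the treatment mechanism and covariate law are known. Both rows follow from one formula in the innovations of the hazard (Theorem 2). For diffusive hazards with continuous volatility and $\delta=o(n^{-1/2})$, we also find the exact constant for confidence intervals (Theorem 3). Theorem 4 gives rate conditions under which estimated nuisance functions suffice.

Several lines of work are close to ours. Nie et al. (2021) study when-to-treat policies, and we use their scaling of overlap and their decomposition into local effects of waiting. Ying et al. (2025) and Zhao et al. (2026) develop inference for interventions that multiply the initiation hazard. Schindl et al. (2024) prove lower bounds for exponential tilts of a point exposure. Our estimand resembles an average derivative, whose classical root-$n$ theory requires a differentiable density (Powell et al., 1989). Time-varying confounding typically destroys this differentiability, because the density of the initiation time inherits the roughness of the covariate path. To our knowledge, minimax rates for short delays have not been derived before.

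Our reduction to a bias–variance problem adapts Donoho (1994) and Armstrong and Kolesár (2018); see also Hirshberg and Wager (2021). The additional work is to identify that problem as one of tracking, to show that its dual solution is small enough to define a binary outcome model, and to solve it.

## 2 Notation and definition of causal effects

We observe $n$ independent copies of $(L_1,A_1,\ldots,L_\tau,A_\tau,Y)\sim\mathsf P$, with empirical distribution $\mathsf P_n$. Follow-up has length one, so visits are $1/\tau$ apart. The outcome $Y$ is binary. Treatment $A_t\in\{0,1\}$ is absorbing and starts at visit $T$, with $T=\tau+1$ if it never starts.

For $1\le k\le\tau$, the delay policy of DWMR assigns $d_t=0$ for $t\le k$ and $d_t=\max\{a_{t-1},s_{t-k}\}$ afterwards. Here $s$ denotes natural values and $a$ denotes assigned values. Let $\theta$ be the mean outcome under this policy. Our estimand is
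$$\beta=\frac{\theta-\mathsf E(Y)}{\delta},\qquad \delta=\frac k\tau .$$

Let $\mathsf E^0$ denote expectation under the covariate law without treatment, $\prod_t \mathrm d\mathsf P(l_t\mid \bar l_{t-1},\bar A_{t-1}=0)$. A process is *adapted* if it is adapted to $\mathcal F_t=\sigma(\bar L_{t\wedge\tau})$. For $1\le t\le\tau+1$, define
$$\lambda_t=\mathsf P(T=t\mid T\ge t,\mathcal F_t),\qquad S_t=\prod_{s\le t}(1-\lambda_s),$$
$$f_t=\lambda_tS_{t-1},\qquad \mu_t=\mathsf E(Y\mid T=t,\mathcal F_t).$$
Thus $\lambda_{\tau+1}=1$ and $\sum_{t\le\tau+1}f_t=1$. For adapted $h$, factorizing the likelihood gives
$$\mathsf E(1\{T=t\}h_t)=\mathsf E^0(f_th_t),\qquad \mathsf E(1\{T\ge t\}h_t)=\mathsf E^0(S_{t-1}h_t).\tag{1}$$

The density of initiation per unit of time, and its moving average, are
$$\rho_t=\tau f_t,\qquad F_t=\frac1k\sum_{j=0}^{k-1}\rho_{t-j}\qquad(1\le t\le\tau),$$
with $\rho_t=0$ for $t\le0$. The time average, velocity and drift of a process are
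$$\langle h\rangle=\frac1\tau\sum_{t=1}^\tau\mathsf E^0h_t,\qquad \dot h_t=\tau(h_t-h_{t-1}),\qquad (\partial h)_t=\tau\{\mathsf E^0(h_{t+1}\mid\mathcal F_t)-h_t\}.$$

We fix $0<c<1<C$, $M>0$ and $\alpha\in(0,1/2)$. Constants implicit in $\lesssim$ and $\asymp$ depend only on these. We write $\Phi$ for the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$.

## 3 Identification of causal effects

We maintain the strong sequential randomization assumption of DWMR, so $\theta$ is given by the g-formula in their Theorem 1. We also assume the following throughout.

**Assumption 1 (Overlap).** $c\le\rho_t\le C$ for $1\le t\le\tau$, and $S_\tau\ge c$.

**Assumption 2 (Bounded effect of waiting).** $|(\partial\mu)_t|\le M$ for $1\le t\le\tau$.

The quantity $(\partial\mu)_t/\tau$ compares starting at the next visit with starting now, given the history. At $t=\tau$ the comparison is with never starting.

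Call a square-integrable adapted process $X=(X_1,\ldots,X_\tau)$ a *tracker*, and set $X_0=X_{\tau+1}=0$. Each tracker defines weights and an estimator,
$$w_t=\frac{X_{t-1}-X_t}{f_t},\qquad \hat\beta_X=\mathsf P_n\{w_T(Y-\tfrac12)\},$$
and two costs,
$$B(X)=\langle|X-F|\rangle,\qquad V(X)=\mathsf E(w_T^2)=\langle\dot X^2/\rho\rangle+\mathsf E^0(X_\tau^2/S_\tau).$$

**Proposition 1 (Tracking representation).** *Under Assumptions 1 and 2, $\beta=\langle F\,\partial\mu\rangle$. For every tracker $X$ and square-integrable adapted $h$,*
$$\mathsf E(w_Th_T)=\sum_{t=1}^{\tau+1}\mathsf E^0\{(X_{t-1}-X_t)h_t\}=\langle X\,\partial h\rangle .\tag{2}$$
*Consequently $\hat\beta_X$ has absolute bias at most $MB(X)$ and variance at most $V(X)/(4n)$.*

*If $Y$ is a fair coin independent of the other variables, then $\hat\beta_F=(\hat\theta_{\rm sr}-\mathsf P_nY)/\delta$, where $\hat\theta_{\rm sr}$ is the sequentially doubly robust estimator of DWMR with the true nuisance functions. Its variance is then exactly $V(F)/(4n)$.*

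The efficient estimator thus corresponds to following $F$ exactly, and each fluctuation of $F$ adds to its variance. A slower tracker exchanges some of that variance for bias.

## 4 Optimality theory

A *design* consists of $\tau$, $k$ and a law of $(\bar L_\tau,\bar A_\tau)$ satisfying Assumption 1. Let $\mathcal P$ contain all laws with a given design that satisfy Assumption 2. Each arises from a structural model with independent errors, so sequential randomization does not restrict $\mathcal P$. Estimators in this section may use the design and $M$.

The minimax error is
$$R_n=\inf_{\hat\beta}\sup_{\mathsf P\in\mathcal P}\{\mathsf E(\hat\beta-\beta)^2\}^{1/2}.$$
Let $\Delta_n$ be the infimum of those $\Delta$ for which some estimator satisfies
$$\mathsf P(\hat\beta-\beta>\Delta)\le\alpha\quad\text{and}\quad\mathsf P(\hat\beta-\beta<-\Delta)\le\alpha\qquad\text{for all }\mathsf P\in\mathcal P .$$
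This is the half-length of the shortest fixed-length, equal-tailed confidence interval. Both quantities are governed by
$$\omega(\epsilon)=\inf_X\{MB(X)+\epsilon V(X)^{1/2}\}.$$

**Theorem 1 (Reduction to tracking).** *Under Assumptions 1 and 2, as $n\to\infty$ and uniformly over designs,*
$$R_n\asymp\omega(n^{-1/2}),\qquad \Delta_n=\{1+o(1)\}\,\omega\!\left(\frac{z}{2\sqrt n}\right).$$

### 4.1 Minimax rates

For $2\le t\le\tau$, define the innovation
$$\xi_t=\rho_t-\mathsf E^0(\rho_t\mid\mathcal F_{t-1})=\tau S_{t-1}\{\lambda_t-\mathsf E^0(\lambda_t\mid\mathcal F_{t-1})\}.$$
It measures the response of the hazard to the unpredictable part of $L_t$.

**Assumption 3 (Time-varying hazard).** $|(\partial\rho)_t|\le C$ for $1\le t<\tau$, and $\sum_{t=2}^\tau\mathsf E^0\xi_t^2\ge c$.

**Assumption 4 (Innovations are spread over visits and histories).** For every $u>0$ and $2\le t\le\tau$, the function $\varphi_u(x)=\min\{x^2,u|x|^{3/2}\}$ satisfies
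$$\mathsf E^0\{\varphi_u(\xi_t)\mid\mathcal F_{t-1}\}\le\frac C\tau\sum_{s=2}^\tau\mathsf E^0\varphi_u(\xi_s).$$

**Theorem 2 (Minimax rate).** *Suppose Assumptions 1–4 hold. Let $N=\min\{1/\delta,\sqrt n\}$, and let $r_n$ be the unique positive solution of*
$$\sum_{t=2}^\tau\mathsf E^0\min\{N\xi_t^2,\ \sqrt{nr}\,|\xi_t|^{3/2}\}=nr^2.\tag{3}$$
*If $N$ exceeds a constant, then $R_n\asymp\Delta_n\asymp r_n$.*

Small innovations enter (3) through their squares and large ones through their $3/2$ powers. Two hazards with the same quadratic variation can therefore give different rates.

**Corollary 1.** *Suppose Assumptions 1–3 hold and $n$ and $1/\delta$ exceed a constant. The maximal root mean squared error of $\hat\beta_F$ is of order $(n\delta)^{-1/2}$. Moreover:*

*(a) Diffusive hazard. If $\mathsf E^0(\xi_t^4\mid\mathcal F_{t-1})\le C/\tau^2$ for all $t$, then $R_n\asymp\min\{(n\delta)^{-1/2},n^{-1/4}\}$.*

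*(b) Jump hazard. If $\mathsf E^0(|\xi_t|^{3/2}\mid\mathcal F_{t-1})\le C/\tau$ for all $t$, then $R_n\asymp\min\{(n\delta)^{-1/2},n^{-1/3}\}$.*

**Example 1 (Continuous biomarker).** Let $L_t$ be a simple random walk from zero with steps $\pm\tau^{-1/2}$, and let $\lambda_t=\{1+\operatorname{expit}(L_t)\}/\tau$. Case (a) applies, with constants independent of $\tau\ge4$.

**Example 2 (Binary symptom).** Let $L_t\in\{0,1\}$ switch with probability $1/\tau$ at each visit, and let $\lambda_t=(1+L_t)/\tau$. Case (b) applies, again with constants independent of $\tau\ge4$.

The efficient weights attain the minimax rate exactly when $\delta\gtrsim n^{-1/2}$ in case (a), and exactly when $\delta\gtrsim n^{-1/3}$ in case (b). For a one-visit delay, the thresholds are $\tau\asymp n^{1/2}$ and $\tau\asymp n^{1/3}$. This is consistent with the efficiency result of DWMR, in which $\tau$ is fixed.

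### 4.2 The exact constant for diffusive hazards

For $t<\tau$, put $\sigma_t^2=\tau\mathsf E^0(\xi_{t+1}^2\mid\mathcal F_t)$, and define
$$I=\mathsf E\big[(\sigma_T/\rho_T)^{4/3}\,1\{T<\tau\}\big]=\frac1\tau\sum_{t<\tau}\mathsf E^0\big\{(\sigma_t^4/\rho_t)^{1/3}\big\}.$$
In the continuous-time limit, $\sigma_t/\rho_t$ is the volatility of the log hazard. Let $-a_*=-1.01879\ldots$ be the largest zero of $\mathrm{Ai}'$, the derivative of the Airy function.

**Theorem 3 (Shortest confidence interval).** *Consider a sequence of designs satisfying the conditions of Corollary 1(a), with $n\to\infty$ and $\delta\sqrt n\to0$. Suppose that*
$$\mathsf E^0|\sigma_t^2-\sigma_s^2|\le\varpi(|t-s|/\tau)$$
*for a fixed nondecreasing function $\varpi$ with $\varpi(0+)=0$. Then*
$$\Delta_n=\{1+o(1)\}\;2\left(\frac{a_*I}{3}\right)^{3/4}\frac{\sqrt{Mz}}{n^{1/4}} .$$

The numerical factor is $2(a_*/3)^{3/4}\approx0.890$. Example 1 satisfies the continuity condition, because $\sigma_t^2$ is a uniformly Lipschitz function of $(L_t,S_t)$. In this regime, halving the length of the interval requires sixteen times as many patients, whatever method is used.

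## 5 Estimation with an unknown treatment mechanism

The optimal tracker depends on the covariate law. We now give a rule that attains the same rate without estimating that law.

Let $\hat\lambda_t$ and $\hat\mu_t\in[0,1]$ be adapted estimates from an independent training sample, with $\hat\lambda_{\tau+1}=1$. Construct $\hat S,\hat f,\hat\rho,\hat F$ from $\hat\lambda$. For a tuning parameter $\kappa>0$, proceed as follows.

**Step 1.** For each patient, start from $X_0=0$. For $t\le T\wedge\tau$, let $X_t$ be the unique point between $X_{t-1}$ and $\hat F_t$ with
$$\kappa\dot X_t^2=|\hat F_t-X_t|.\tag{4}$$
Set $X_{\tau+1}=0$.

**Step 2.** Compute $\hat\beta=\mathsf P_n\Gamma$, where
$$\Gamma=\sum_{t=1}^{T}\frac{X_{t-1}-X_t}{\hat S_{t-1}}\,\hat\mu_t+\frac{X_{T-1}-X_T}{\hat f_T}\,(Y-\hat\mu_T).$$

Rule (4) equates the current cost of moving with the current cost of lagging behind. We borrow this principle, and its analysis by a potential function, from online speed scaling (Albers and Fujiwara, 2007; Bansal et al., 2013).

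Define the nuisance errors
$$\varepsilon_\lambda=\langle|\tau\hat\lambda-\tau\lambda|^4\rangle^{1/4},\qquad\varepsilon_\mu=\{\mathsf E(\hat\mu_T-\mu_T)^4\}^{1/4}.$$

**Theorem 4 (Estimated nuisance functions).** *Suppose Assumptions 1 and 2 hold, $\hat\lambda$ also satisfies Assumption 1, and $n$ exceeds a constant. Let $r\ge\omega(n^{-1/2})$ and $\kappa=1/(nr)$. If*
$$\varepsilon_\lambda\le Cr\qquad\text{and}\qquad\varepsilon_\lambda\varepsilon_\mu\le Cn^{-1/2},$$
*then, conditionally on the training sample, $\{\mathsf E(\hat\beta-\beta)^2\}^{1/2}\lesssim r$.*

In the setting of Corollary 1(a) with $\delta\le n^{-1/2}$, one may take $\kappa\asymp n^{-3/4}$. Nuisance errors of order $n^{-1/4}$ in $L_4$ then give the same rate as a known design.

## 6 Conclusion

Under overlap and a bounded effect of waiting, the roughness of the treatment hazard determines how precisely a short delay can be evaluated. In the settings of Corollary 1, the efficient weights of DWMR are rate-optimal down to a threshold delay. Below it, smoothing the weights improves the rate, but only to $n^{-1/4}$ or $n^{-1/3}$.

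Our lower bounds allow the outcome to depend on the recent covariate trajectory, so a Markov or parametric outcome model could permit faster rates. We have shown that the exact constant is attainable only when the design and $M$ are known. Attaining it with an estimated design remains open, as do extensions to censoring and recurrent treatments.

## References

Albers, S. and Fujiwara, H. (2007). Energy-efficient algorithms for flow time minimization. *ACM Transactions on Algorithms* 3(4).

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Bansal, N., Chan, H.-L. and Pruhs, K. (2013). Speed scaling with an arbitrary power function. *ACM Transactions on Algorithms* 9(2).

Cai, J., Rosenbaum, M. and Tankov, P. (2017). Asymptotic lower bounds for optimal tracking: a linear programming approach. *Annals of Applied Probability* 27, 2455–2514.

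Díaz, I., Williams, N., Hoffman, K. L. and Schenck, E. J. (2023). Nonparametric causal effects based on longitudinal modified treatment policies. *Journal of the American Statistical Association* 118, 846–857.

Díaz, I., Williams, N. T., Morzywołek, P. and Rudolph, K. E. (2026). Modified treatment policies that depend on the sequence of natural treatment values. arXiv:2605.24167.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Fleming, W. H. and Soner, H. M. (2006). *Controlled Markov Processes and Viscosity Solutions*, 2nd ed. Springer.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

Nie, X., Brunskill, E. and Wager, S. (2021). Learning when-to-treat policies. *Journal of the American Statistical Association* 116, 392–409.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., eds. (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

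Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* 57, 1403–1430.

Richardson, T. S. and Robins, J. M. (2013). Single world intervention graphs (SWIGs). CSSS Working Paper 128, University of Washington.

Schindl, K., Shen, S. and Kennedy, E. H. (2024). Incremental effects for continuous exposures. arXiv:2409.11967.

Ying, A., Zhao, Z. and Xu, R. (2025). Incremental causal effect for time to treatment initialization. *ICLR*. arXiv:2409.13097.

Young, J. G., Hernán, M. A. and Robins, J. M. (2014). Identification, estimation and approximation of risk under interventions that depend on the natural value of treatment using observational data. *Epidemiologic Methods* 3, 1–19.

Zhao, Z., Ying, A. and Xu, R. (2026). Efficient inference for incremental causal effects of time to treatment. arXiv:2605.29348.

---

# Supplementary Materials

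## S1 Tracking representation (Proposition 1)

In the g-formula, a first natural indication at visit $t$ carries weight $f_t$. Later natural values do not affect the assigned treatment, so they sum out. Therefore
$$\theta=\sum_{t=1}^{\tau+1}\mathsf E^0\{f_t\,\mu_{(t+k)\wedge(\tau+1)}\},\qquad \mathsf E(Y)=\sum_{t=1}^{\tau+1}\mathsf E^0(f_t\mu_t).$$
Telescoping and iterated expectation give
$$\theta-\mathsf E(Y)=\frac1\tau\sum_{t=1}^\tau\ \sum_{s=t}^{(t+k-1)\wedge\tau}\mathsf E^0\{f_t(\partial\mu)_s\}=\delta\langle F\,\partial\mu\rangle .$$

The first equality in (2) follows from (1). Summation by parts turns the middle expression into $\sum_{t\le\tau}\mathsf E^0\{X_t(h_{t+1}-h_t)\}$, which gives the second. Taking $h=\mu-\frac12$ shows that the bias is $\langle(X-F)\partial\mu\rangle$. The variance bound follows from $(Y-\frac12)^2=\frac14$.

If $Y$ is an independent fair coin, every sequential regression of DWMR equals $\frac12$. Their estimator reduces to $\frac12+\mathsf P_n\{W(Y-\frac12)\}$, where $W$ is the sum of their final weights over natural treatment sequences. Summing out unused natural values gives
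$$W=\begin{cases}\rho_{T-k}/\rho_T,&T\le\tau,\\ S_{\tau-k}/S_\tau,&T=\tau+1.\end{cases}$$
In both cases $W=1+\delta w_T$ for the tracker $X=F$. The last claims follow. ∎

## S2 Reduction to tracking (Theorem 1)

Write $\|h\|^2=\mathsf E(h_T^2)$. We use two elementary facts. First, $\omega(\epsilon)\le\omega(q\epsilon)\le q\,\omega(\epsilon)$ for $q\ge1$. Second,
$$|\langle F\,\partial h\rangle|\le\omega(\|h\|)\qquad\text{whenever }|\partial h|\le M.\tag{S1}$$
To see (S1), write $\langle F\partial h\rangle=\langle(F-X)\partial h\rangle+\mathsf E(w_Th_T)$ and apply Cauchy–Schwarz. The next lemma shows that equality is attained by a uniformly small process.

**Lemma S1.** *For $\epsilon>0$ below a constant, $\omega(\epsilon)$ is attained by a tracker $X^*$ with values in $[0,C]$ and $V(X^*)^{1/2}\ge c/4$. Let $w^*$ be its weights and $h=\epsilon w^*/V(X^*)^{1/2}$. Then*
$$\|h\|=\epsilon,\qquad|\partial h|\le M,\qquad\langle F\,\partial h\rangle=\omega(\epsilon),\qquad\max_t|h_t|\lesssim\sqrt\epsilon\quad\text{a.s.}$$

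*Proof.* The objective is convex, continuous and coercive on the Hilbert space of trackers with norm $V^{1/2}$, so it has a minimizer. Truncation to $[0,C]$ increases neither $B$ nor $V$.

The tracker $X_t=ct/\tau$ lies below $F$. It has $B(X)\le B(0)-c/2$ and $V(X)\le2c$. Hence $B(X^*)\le B(0)-c/4$ for small $\epsilon$. Since $\sum_tf_t=1$, Cauchy–Schwarz gives $\langle|X^*|\rangle\le V(X^*)^{1/2}$. It follows that
$$V(X^*)^{1/2}\ge B(0)-B(X^*)\ge c/4.$$

By (2), the derivative of $\epsilon V^{1/2}$ at $X^*$ in the direction $X'$ is $\langle X'\partial h\rangle$. Minimality gives $M\langle|X'|\rangle+\langle X'\partial h\rangle\ge0$ for every tracker $X'$, so $|\partial h|\le M$. The directions $\pm(F-X^*)$ give $\langle(F-X^*)\partial h\rangle=MB(X^*)$. Equation (2) also gives $\langle X^*\partial h\rangle=\epsilon V(X^*)^{1/2}$. Adding these shows that $\langle F\partial h\rangle=\omega(\epsilon)$.

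For the uniform bound, note that
$$f_sh_s=\gamma(X^*_{s-1}-X^*_s),\qquad \gamma=\epsilon/V(X^*)^{1/2}\le4\epsilon/c.$$
Fix $t$ and work on the event $\{h_t>0\}$. Let $\nu$ be the first $s>t$ with $h_s\le0$, or $\tau+2$ if there is none. Telescoping gives $\sum_{t\le s<\nu}f_sh_s\le\gamma C$. For $t\le s\le\tau+1$, optional stopping gives
$$\mathsf E^0(h_s1\{s<\nu\}\mid\mathcal F_t)\ge\mathsf E^0(h_{s\wedge\nu}\mid\mathcal F_t)\ge h_t-M(s-t)/\tau .$$
The left side is also nonnegative. Now use $f_s\ge c/\tau$ for $s\le\tau$ and $f_{\tau+1}\ge c$, and compare the resulting sum with an integral:
$$\gamma C\ \ge\ c\int_0^1(h_t-Mx)_+\,\mathrm dx\ \ge\ \frac{c\,h_t}2\min\{1,h_t/M\}.$$
Thus $h_t\lesssim\sqrt\epsilon$ for small $\epsilon$. The same argument applies to $-h$. ∎

*Proof of Theorem 1.* **Upper bounds.** Proposition 1 gives $R_n\le\omega(n^{-1/2}/2)$.

For $\Delta_n$, take $X^*$ from Lemma S1 at $\epsilon=z/(2\sqrt n)$. Write $V=V(X^*)$ and fix $z'>z$. The summands of $\hat\beta_{X^*}$ have variance $s^2\le V/4$, and the lemma bounds them by $O(V^{1/2}n^{1/4})$.

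Consider a deviation of $\hat\beta_{X^*}$ from its mean by more than $z'\sqrt{V/(4n)}$ in a given direction. If $s^2\le\alpha z^2V/4$, Chebyshev's inequality bounds its probability by $\alpha$. Otherwise the Berry–Esseen inequality bounds it by $\Phi(-z')+O(n^{-1/4})$, which is eventually at most $\alpha$. Hence, for large $n$,
$$\Delta_n\le MB(X^*)+z'\sqrt{V/(4n)}\le(z'/z)\,\omega(\epsilon).$$

**Lower bounds.** Fix $0<z'<z$ and take $h$ from Lemma S1 at $\epsilon'=z'/(2\sqrt n)$. Define $\mathsf P_\pm$ by drawing $Y$, given the other variables, from the Bernoulli law with mean $\frac12\pm h_T$. For large $n$, both laws belong to $\mathcal P$, and $\beta(\mathsf P_\pm)=\pm\omega(\epsilon')$.

The log likelihood ratio of one observation is
$$(2Y-1)\log\frac{1+2h_T}{1-2h_T}.$$
It is uniformly $o(1)$. Under $\mathsf P_\pm$ it has mean $\pm8\epsilon'^2\{1+o(1)\}$ and variance $16\epsilon'^2\{1+o(1)\}$. By Lindeberg's theorem, along any sequence of designs, the sample log likelihood ratio is asymptotically normal with mean $\pm2z'^2$ and variance $4z'^2$. By the Neyman–Pearson lemma, the two error probabilities of any test sum to at least $2\Phi(-z')-o(1)$, which eventually exceeds $2\alpha$.

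If $\Delta_n<\omega(\epsilon')$, the sign of some estimator would give a test with both errors at most $\alpha$. Therefore $\Delta_n\ge\omega(\epsilon')\ge(z'/z)\,\omega(\epsilon)$. Letting $z'\to z$ in both bounds proves the claim for $\Delta_n$. Finally, Markov's inequality gives $R_n\ge\sqrt\alpha\,\Delta_n$. ∎

## S3 Minimax rates (Theorem 2 and Corollary 1)

By Theorem 1, it suffices to show that $\omega(n^{-1/2})\asymp r$, where $r=r_n$. Equation (3) has a unique solution, because its left side divided by $r^2$ decreases continuously and strictly from $\infty$ to $0$.

Put $\xi_1=\rho_1$, $p_1=0$, and $p_s=(\partial\rho)_{s-1}/\tau$ for $s\ge2$. Then $\rho_t=\sum_{s\le t}(\xi_s+p_s)$, with $|\xi_s|\le C$ and $|p_s|\le C/\tau$. Orthogonality and boundedness of $\rho$ give $\sum_s\mathsf E^0\xi_s^2\lesssim1$.

Assign to each innovation the duration
$$\ell_s=\max\big\{1/N,\ \sqrt{|\xi_s|/(nr)}\big\}\ \ge\ \delta .$$
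Equation (3) then reads $\sum_{s\ge2}\mathsf E^0(\xi_s^2/\ell_s)=nr^2$. Since $|\xi_s|\le C$, Assumption 3 gives $nr^2\gtrsim\min\{N,\sqrt{nr}\}$. Consequently
$$\xi_1^2/\ell_1\lesssim nr^2,\qquad nr^2\gtrsim\min\{N,n^{1/3}\}\ge N^{2/3}.\tag{S2}$$
For a variable indexed by $s\ge2$, write $[U_s]^\circ=U_s-\mathsf E^0(U_s\mid\mathcal F_{s-1})$.

### Upper bound

For integer $j$, define the ramp $\chi_\ell(j)=\min\{(j+1)_+/(\tau\ell),1\}$. For $\ell\ge\delta$ and $q\in\{1,2\}$,
$$\tau\sum_j\{\chi_\ell(j)-\chi_\ell(j-1)\}^2\le\frac1\ell,\qquad\frac1\tau\sum_j|\chi_\ell(j)-\chi_\delta(j)|^q\le\ell.\tag{S3}$$
We have $F_t=\sum_s(\xi_s+p_s)\chi_\delta(t-s)$. Define a tracker that phases in each innovation over its own duration:
$$X_t=\sum_sp_s\chi_\delta(t-s)+\xi_1\chi_{\ell_1}(t-1)+\sum_{s\ge2}[\xi_s\chi_{\ell_s}(t-s)]^\circ .$$
The terms of the last sum are orthogonal. Thus $\mathsf E^0X_\tau^2\lesssim1$, and (S2) and (S3) give
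$$V(X)\lesssim1+\sum_{s\ge1}\mathsf E^0(\xi_s^2/\ell_s)\lesssim nr^2.$$

For the bias, write
$$X_t-F_t=\xi_1(\chi_{\ell_1}-\chi_\delta)(t-1)+\sum_{s\ge2}[\xi_s(\chi_{\ell_s}-\chi_\delta)(t-s)]^\circ .$$
Call $\xi_s$ large if $\ell_s>1/N$ and small otherwise. Split the expression inside each bracket accordingly.

* A large innovation satisfies $|\xi_s|\ell_s=\xi_s^2/(nr\ell_s)$. By (S3) and the triangle inequality, the large parts contribute at most $2r$ to $B(X)$.
* The small parts vanish if $N=1/\delta$. Otherwise $N=\sqrt n$. Orthogonality and (S3) then bound their time-averaged mean square by $N^{-1}\sum_{s\ge2}\mathsf E^0(\xi_s^21\{\text{small}\})\le nr^2/N^2=r^2$.
* If $\xi_1$ is large, it contributes $O(r)$ by (S2). If it is small, it contributes at most $C/\sqrt n\lesssim r$.

Hence $B(X)\lesssim r$, and $\omega(n^{-1/2})\lesssim r$.

### Lower bound

We construct a small process with bounded drift that is correlated with recent innovations, and apply (S1).

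Let $\tau_0=\tau-\lfloor\tau/(2C)\rfloor$. For $N\ge8C$ we have $\tau-\tau_0-k\ge\tau/(4C)$. Set
$$\eta_s=\frac{[\xi_s/\ell_s]^\circ}{nr}\quad\text{for }2\le s\le\tau_0,\qquad\eta_s=0\quad\text{otherwise}.$$
Assumption 4 gives $\mathsf E^0(\xi_s^2/\ell_s\mid\mathcal F_{s-1})\le Cnr^2/\tau$. Combining this with $1/\ell_s\le N$ and $|\xi_s|/\ell_s^2\le nr$ yields
$$\sum_s\mathsf E^0(\xi_s\eta_s)\ge\frac r2,\qquad\mathsf E^0(\eta_s^2\mid\mathcal F_{s-1})\le\frac{CN}{n\tau},\qquad\sum_s\mathsf E^0|\eta_s|^3\le\frac8n.\tag{S4}$$

Let $y_t=0$ for $t\le1$. For $t\ge2$, obtain $y_t$ by moving $y_{t-1}+\eta_t$ towards zero by $M/\tau$, stopping at zero. Then $q_t=y_{t-1}+\eta_t-y_t$ satisfies $|q_t|\le M/\tau$. Define
$$h_t=y_{t-k}+\sum_{s=t-k+1}^t\eta_s .$$
Since $h_{t+1}-h_t=\eta_{t+1}-q_{t+1-k}$, we have $|\partial h|\le M$.

**Size of $h$.** The definition of $y_t$ and Taylor's formula give
$$|y_t|^3+\frac{3M}\tau y_t^2\le|y_{t-1}+\eta_t|^3\le|y_{t-1}|^3+3y_{t-1}|y_{t-1}|\eta_t+3|y_{t-1}|\eta_t^2+|\eta_t|^3 .$$
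Take expectations, sum over $t$ and use (S4):
$$3M\langle y^2\rangle\le\frac{3CN}n\langle y^2\rangle^{1/2}+\frac8n .$$
Because $N\le\sqrt n$, this gives $\langle y^2\rangle\lesssim1/n$. Orthogonality then gives
$$\langle h^2\rangle\le\langle y^2\rangle+CN\delta/n\lesssim1/n.$$
Also, $h_{\tau+1}=y_{\tau+1-k}$, and $|y_t|$ is nonincreasing from $\tau_0$ onwards. Hence $\mathsf E^0h_{\tau+1}^2\le4C\langle y^2\rangle$. Together these bounds give $\|h\|\lesssim n^{-1/2}$.

**Effect of $h$.** Apply (2) with $X=F$:
$$\langle F\partial h\rangle=\mathsf E^0(F_\tau h_{\tau+1})-\frac1k\sum_{t=1}^\tau\ \sum_{s=(t-k+1)\vee1}^t\mathsf E^0\{(\xi_s+p_s)h_t\}.$$
The first term and the terms containing $p_s$ total $O(n^{-1/2})$.

For $s\ge2$ in the inner sum, $y_{t-k}$ is $\mathcal F_{s-1}$-measurable, so $\mathsf E^0(\xi_sh_t)=\mathsf E^0(\xi_s\eta_s)$. For $s=1$ we have $y_{t-k}=0$, and the expectation vanishes. Each $s\le\tau_0$ occurs for exactly $k$ values of $t$. By (S4) and (S2),
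$$|\langle F\partial h\rangle|\ge r/2-O(n^{-1/2})\ge r/4$$
once $N$ exceeds a constant. Now (S1) gives $\omega(n^{-1/2})\gtrsim r$, which proves Theorem 2. ∎

### Proof of Corollary 1

The estimator $\hat\beta_F$ is unbiased, and its maximal variance is $V(F)/(4n)$. The ramp representation of $F$ and (S3) give $V(F)\lesssim1/\delta$. The first $k$ visits, where $\dot F_t=\rho_t/\delta$, give $V(F)\ge c/\delta$.

(a) For $q>0$,
$$\min(1,q^2)\varphi_u(x)\le\varphi_u(qx)\le\max(1,q^2)\varphi_u(x).$$
Hence $\mathsf E^0\{\varphi_u(\xi_t)\mid\mathcal F_{t-1}\}\lesssim\varphi_u(\tau^{-1/2})$. At a uniformly chosen $t\ge2$, the variable $\tau\xi_t^2$ has mean at least $c$ and second moment at most $C$. The Paley–Zygmund inequality therefore gives $\sum_{t\ge2}\mathsf E^0\varphi_u(\xi_t)\gtrsim\tau\varphi_u(\tau^{-1/2})$.

Thus Assumption 4 holds after enlarging $C$, and (3) gives $nr^2\asymp\min\{N,\sqrt{nr}\,\tau^{1/4}\}$. It follows that
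$$r\asymp\min\{\sqrt{N/n},\ \tau^{1/6}n^{-1/3}\}=\sqrt{N/n},$$
where the equality uses $N\le\min\{\tau,\sqrt n\}$.

(b) Since $|\xi_t|\le C$, we have
$$\min(1,u)\,\xi_t^2\lesssim\varphi_u(\xi_t)\lesssim\min(1,u)\,|\xi_t|^{3/2}.$$
Assumption 4 again holds after enlarging $C$. Equation (3) gives $nr^2\asymp\min\{N,\sqrt{nr}\}$, so $r\asymp\min\{\sqrt{N/n},n^{-1/3}\}$. ∎

## S4 The exact constant (Theorem 3)

We freeze the coefficients locally, as in the small-cost tracking theory of Cai et al. (2017). We solve the local problem by the logarithmic transformation of stochastic control (Fleming and Soner, 2006). The required discrete-time verification is given in full.

Let $J(\kappa)=\inf_X\{B(X)+\kappa V(X)\}$. We first show that, when $\kappa$ is a fixed positive multiple of $n^{-3/4}$,
$$J(\kappa)=\{a_*I+o(1)\}\,\kappa^{1/3}.\tag{S5}$$
Write $e=\kappa^{1/3}$. The hypotheses give $e\to0$, $\delta/e^2\to0$ and $\tau e^2\to\infty$. They also give $\sigma_t^2\le\sqrt C$ and $I\asymp1$.

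**Step 1: simplifying the cost.** By truncation, we need only consider trackers with values in $[0,C]$. The terminal part of $\kappa V$ is then $O(e^3)$. Bounded drift and bounded $\sigma_t$ give $\langle|F-\rho|\rangle\lesssim\sqrt\delta=o(e)$. Choosing $X_\tau=X_{\tau-1}$ makes the cost of the last visit $O(1/\tau)$. Hence $J(\kappa)=\inf_X\mathcal C(X)+o(e)$, where
$$\mathcal C(X)=\frac1\tau\sum_{t<\tau}\mathsf E^0\{|\rho_t-X_t|+\kappa\dot X_t^2/\rho_t\}.$$

**Step 2: the Airy potential.** We use the following facts (Olver et al., 2010, Chapter 9). The Airy function satisfies $\mathrm{Ai}''(y)=y\,\mathrm{Ai}(y)$ and is positive and decreasing on $[-a_*,\infty)$. As $y\to\infty$,
$$-\mathrm{Ai}'(y)/\mathrm{Ai}(y)=y^{1/2}+O(1/y).$$

Define $G(x)=-\log\{\mathrm{Ai}(|x|-a_*)/\mathrm{Ai}(-a_*)\}$. Since $\mathrm{Ai}'(-a_*)=0$, this function is twice continuously differentiable. Its derivative has the sign of $x$, and
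$$|x|+G''(x)-G'(x)^2=a_*.\tag{S6}$$
The expansion gives $G'=O(|x|^{1/2})$ and $G''=O(|x|^{-1/2})$ at infinity. Away from zero, $G'''=2G'G''-\operatorname{sgn}(x)$. Therefore $G''$ is bounded and Lipschitz.

**Step 3: freezing the coefficients.** Fix a small $\eta>0$. Start with $\bar\rho_1=\rho_1$. Reset $\bar\rho_t=\rho_t$ whenever $|\rho_t-\bar\rho_{t-1}|>\eta$, and otherwise keep $\bar\rho_t=\bar\rho_{t-1}$. By bounded drift and martingale orthogonality, the squared increments of $\rho$ between resets have expected sum $O(1)$. The expected number of resets is therefore $O(\eta^{-2})$.

Choose $\eta'>0$ with $\varpi(\eta')\le\eta$, and divide the visits into blocks of length $\lceil\eta'\tau\rceil$. On a block starting at $s$, set $\bar\sigma_t^2=\sigma_s^2+\eta$. Then $\mathsf E^0|\sigma_t^2-\bar\sigma_t^2|\le2\eta$.

Define
$$\gamma_t=e\,(\bar\sigma_t^4/\bar\rho_t)^{1/3},\qquad U_t(x)=\frac{2\gamma_t^3}{\bar\sigma_t^2}\,G(x/\gamma_t).$$
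Equation (S6) becomes
$$|x|+\tfrac12\bar\sigma_t^2U_t''(x)-\frac{\bar\rho_t}{4\kappa}U_t'(x)^2=a_*\gamma_t.\tag{S7}$$
We have $|U_t''|\lesssim e\eta^{-1/3}$. With constants that may depend on $\eta$, the function $U_t''$ is $O(1)$-Lipschitz, and $|U_t|+|U_t'|=O(e^{3/2})$ on $[-C,C]$.

**Step 4: verification.** Take any tracker with values in $[0,C]$, and put $D_t=\rho_t-X_{t-1}\in[-C,C]$. Then
$$\rho_t-X_t=D_t-\dot X_t/\tau,\qquad D_{t+1}=D_t+\{(\partial\rho)_t-\dot X_t\}/\tau+\xi_{t+1}.$$
Expand $U_t$ to first order in the predictable increment and to second order in $\xi_{t+1}$. Since $\mathsf E^0(|\xi_{t+1}|^3\mid\mathcal F_t)\lesssim\tau^{-3/2}$,
$$\tau\mathsf E^0\{U_t(D_{t+1})-U_t(D_t)\mid\mathcal F_t\}=-\dot X_tU_t'(D_t)+\tfrac12\sigma_t^2U_t''(D_t)+\mathcal E_t,$$
where, for fixed $\eta$,
$$\mathcal E_t=O\big(e^{3/2}+\tau^{-1/2}+|\dot X_t|/\tau+e\dot X_t^2/\tau\big)=o(1)\,(e+\kappa\dot X_t^2).$$
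The last equality uses $2e^2|\dot X_t|\le e+\kappa\dot X_t^2$ and $\tau e^2\to\infty$. The $o(1)$ is uniform over trackers, visits and histories.

Put $v_t=\bar\rho_tU_t'(D_t)/(2\kappa)$. Completing the square and using (S7) gives
$$\begin{aligned}
&|\rho_t-X_t|+\frac{\kappa\dot X_t^2}{\bar\rho_t}+\tau\mathsf E^0\{U_t(D_{t+1})-U_t(D_t)\mid\mathcal F_t\}\\
&\quad=a_*\gamma_t+\frac\kappa{\bar\rho_t}(\dot X_t-v_t)^2+\tfrac12(\sigma_t^2-\bar\sigma_t^2)U_t''(D_t)+o(1)(e+\kappa\dot X_t^2).
\end{aligned}$$
Take expectations, sum over $t<\tau$ and divide by $\tau$. The terms behave as follows.

* The potential terms telescope except at resets and block boundaries. Their expected total is $O(e^{3/2})=o(e)$ for fixed $\eta$.
* The term containing $\sigma_t^2-\bar\sigma_t^2$ contributes $O(e\eta^{2/3})$.
* The average of $\mathsf E^0\gamma_t$ is $e\{I+O(\eta^{2/3})\}$, by Hölder continuity of $x\mapsto x^{2/3}$.
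* Replacing $\bar\rho_t$ by $\rho_t$ in the cost changes it by a factor $1+O(\eta)$.

The constants in the last three items do not depend on $\eta$. We obtain
$$\{1+O(\eta)+o(1)\}\,\mathcal C(X)=e\{a_*I+O(\eta^{2/3})+o(1)\}+\frac1\tau\sum_{t<\tau}\mathsf E^0\Big\{\frac\kappa{\bar\rho_t}(\dot X_t-v_t)^2\Big\}.$$

The final sum is nonnegative. It vanishes for the recursively defined tracker
$$X_t=X_{t-1}+\frac{\bar\sigma_t^2}{\tau\gamma_t}\,G'(D_t/\gamma_t).$$
This step has the sign of $D_t$ and size $O\{|D_t|/(\tau e^2)\}$. For large $n$, $X_t$ therefore lies between $X_{t-1}$ and $\rho_t$, so the tracker stays in $[0,C]$. Letting $n\to\infty$ and then $\eta\to0$ proves (S5).

**Step 5: optimizing $\kappa$.** Since $\epsilon\sqrt V=\inf_{\kappa>0}\{M\kappa V+\epsilon^2/(4M\kappa)\}$,
$$\omega(\epsilon)=\inf_{\kappa>0}\Big\{MJ(\kappa)+\frac{\epsilon^2}{4M\kappa}\Big\}.$$
Take $\epsilon=z/(2\sqrt n)$. The second term excludes small values of $\kappa n^{3/4}$. Monotonicity of $J$ and (S5) exclude large values. On the remaining compact range, monotonicity makes (S5) uniform. Finally,
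$$\min_{\kappa>0}\Big\{Ma_*I\kappa^{1/3}+\frac{\epsilon^2}{4M\kappa}\Big\}=2^{3/2}\Big(\frac{a_*I}3\Big)^{3/4}\sqrt{M\epsilon}.$$
Theorem 1 now gives the result. ∎

## S5 Estimated nuisance functions (Theorem 4)

We first compare rule (4) with an arbitrary path.

**Lemma S2.** *Let $X$ follow (4) for $t=1,\ldots,\tau$. For every real sequence $X'$ with $X'_0=0$,*
$$\sum_{t\le\tau}\kappa\dot X_t^2=\sum_{t\le\tau}|\hat F_t-X_t|\le\sum_{t\le\tau}\big\{2|\hat F_t-X'_t|+\kappa(\dot X'_t)^2\big\}.$$

*Proof.* Let $\psi(x)=\operatorname{sgn}(x)\sqrt{|x|}$, which satisfies $|\psi(x)-\psi(y)|^2\le2|x-y|$. At a given $t$, put
$$p=\psi(\hat F_t-X_t)=\sqrt\kappa\,\dot X_t,\qquad q=\sqrt\kappa\,\dot X'_t,\qquad\zeta=\psi(X'_t-X_t)-p .$$
Then $\zeta^2\le2|\hat F_t-X'_t|$. By convexity, the potential $\Psi_t=\frac23\sqrt\kappa\,|X'_t-X_t|^{3/2}$ satisfies
$$\tau(\Psi_t-\Psi_{t-1})\le(p+\zeta)(q-p)\le\tfrac12(q^2+\zeta^2-p^2).$$
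The last inequality is equivalent to $(p+\zeta-q)^2\ge0$. Sum over $t$ and use $\Psi_0=0\le\Psi_\tau$. ∎

*Proof of Theorem 4.* Condition on the training sample. Regard (4) as defining an adapted process along the whole untreated history. This process takes values in $[0,C]$.

Let $Q_t=S_t/\hat S_t$. Then $Q_0=1$, $Q_t\le1/c$, and
$$Q_t-Q_{t-1}=Q_{t-1}\,\frac{\hat\lambda_t-\lambda_t}{1-\hat\lambda_t}.$$
Assumption 1 for $\lambda$ and $\hat\lambda$ therefore gives
$$\langle|\dot Q|\rangle+\langle|Q-1|\rangle+\langle|\hat F-F|\rangle\lesssim\varepsilon_\lambda\lesssim r.\tag{S8}$$

Take $X^*$ from Lemma S1 at $\epsilon=n^{-1/2}$. It has $B(X^*)\le r/M$ and $c^2/16\le V(X^*)\le nr^2$. Lemma S2 with $X'=X^*$, together with (S8), gives
$$B(X)\lesssim r,\qquad\langle\dot X^2\rangle\lesssim r/\kappa=nr^2.\tag{S9}$$

**Bias.** By (1),
$$\mathsf E\Gamma=\sum_{t=1}^{\tau+1}\mathsf E^0\{(X_{t-1}-X_t)Q_{t-1}\mu_t\}-\frac1\tau\sum_{t=1}^\tau\mathsf E^0\Big\{\dot X_tQ_{t-1}\Big(\frac{\lambda_t}{\hat\lambda_t}-1\Big)(\mu_t-\hat\mu_t)\Big\}.$$
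By Hölder's inequality, the second term has absolute value at most a constant times $\langle\dot X^2\rangle^{1/2}\varepsilon_\lambda\varepsilon_\mu\lesssim r$.

For the first term, apply (2) to $h_t=Q_{t-1}\mu_t$. Its drift is $Q_t(\partial\mu)_t+\dot Q_t\mu_t$. By (S8) and (S9), the first term equals
$$\langle X\partial\mu\rangle+O(r)=\beta+O(r).$$

**Variance.** Apply Cauchy–Schwarz to the sum in $\Gamma$, and then use (1) and Assumption 1 for both parts of $\Gamma$. This gives
$$\mathsf E\Gamma^2\lesssim1+\langle\dot X^2\rangle\lesssim nr^2.$$
Thus $\hat\beta$ has bias $O(r)$ and variance $O(r^2)$. ∎
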